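# Conditional Meta-Learning of Regularizers Is Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle for conditional meta-learning of linear representations, found by Denevi, Pontil and Ciliberto, has the form of the optimal transport map between two Gaussian laws. We ask whether this is a coincidence, and show that it is not. Fix any law for the tasks' target vectors and any bounded input law that covers all directions. For the absolute loss and a large number $n$ of points per task, the minimax excess transfer risk is, up to universal constants, $n^{-1/2}$ times the maximal correlation between the target vector and a Gaussian vector with the inputs' second moments. The rate is attained by regularizing with approximations of the Brenier potential. The lower bound holds for every algorithm that returns a linear predictor, even one that knows the environment. As consequences, convex regularization matches any algorithm up to a constant at all targets in a ball simultaneously, linear representations are optimal up to a constant for centered log-concave targets, and $m$ clusters give conditioning an advantage of order $\sqrt{\log m}$ at most in an example where linear representations suggest $\sqrt m$.

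## 1 Introduction

Conditional meta-learning uses side information $s$ about a task to choose the algorithm that is run on it [5, 6]. Denevi, Pontil and Ciliberto [6] choose a linear representation, that is, a quadratic regularizer $\frac12\langle w,\tau(s)^\dagger w\rangle$. Let $W(s)$ and $C(s)$ be the conditional second moment matrices of the target vectors and of the inputs. For an $L$-Lipschitz loss, their oracle and its excess risk bound [6, Prop. 2] are

$$\tau_\rho(s)=\frac{\sqrt n}{2L}\,C(s)^{\dagger/2}\big(C(s)^{1/2}W(s)C(s)^{1/2}\big)^{1/2}C(s)^{\dagger/2},\qquad \frac{2L}{\sqrt n}\,\mathbb E_s\big\|W(s)^{1/2}C(s)^{1/2}\big\|_*.\tag{1}$$

When $C(s)$ is invertible, this matrix is a multiple of the optimal transport map from $N(0,C(s))$ to $N(0,W(s))$, and the trace norm is the correlation which that map achieves [17]. Yet the derivation of (1) involves neither transport nor Gaussian laws. *Is the difficulty of an environment of tasks an optimal transport cost?*

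An answer requires a lower bound for every law of the target vectors. The lower bounds for meta-learning in [11, 13, 20] concern Gaussian task models, parametric families or shared subspaces. In online linear optimization, convex regularization is known to be optimal in the worst case over a symmetric convex set [9, 18], which does not settle the average over a prescribed law. Offset complexities give sufficient conditions for online bounds that depend on the comparator [8]. What we need is a necessary condition, for i.i.d. data and exact risk minimizers.

The quantity we arrive at is the functional of Fernique from the theory of Gaussian processes (see [21]). It was recently shown to be equivalent to a rate-distortion integral [12] and to an integral of Bayes estimation risks over all noise levels [10], following [23]. Liu [12] also uses it to bound the error of empirical risk minimization from above. To our knowledge, it has not been identified with the minimax risk of a learning problem.

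**Contributions and Organization.** Sec. 2 describes the setting. In Sec. 3 we extend the bound of [6] to general convex regularizers, with the same constant, and observe that optimizing it is the dual of a transport problem. Sec. 4 contains the main result, a matching asymptotic lower bound for every law of the target vectors. In Sec. 5 we use it to study when linear representations suffice and how much side information can help. In Sec. 6 we give a convex meta-algorithm that approaches the transport bound as the number of tasks grows. Sec. 7 concludes, and the appendix contains the remaining proofs.

## 2 Conditional Regularizer Learning

**Within-Task Algorithms.** A task $\mu$ is a law on $\mathbb R^d\times\mathbb R$, with risk $\mathcal R_\mu(w)=\mathbb E_{(x,y)\sim\mu}\,\ell(\langle w,x\rangle,y)$. We write $\mathcal R_Z$ for the empirical risk on a dataset $Z\sim\mu^n$. A *regularizer* is a proper, lower semicontinuous, strongly convex function $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, and $\psi^*$ is its convex conjugate. The associated algorithm is

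$$A(\psi,Z)=\operatorname*{argmin}_w\ \mathcal R_Z(w)+\lambda\psi(w),\qquad \lambda=\frac{2L}{\sqrt n}.\tag{2}$$

**Conditional Meta-Learning.** An environment $\rho$ is a law on pairs $(\mu,s)$, where $s$ lies in a standard Borel space.

**Assumption 1.** The loss is convex and $L$-Lipschitz in its first argument, and $\|x\|\le R$. Each task has a finite risk with a minimizer $w_\mu$, and $\mathbb E\|w_\mu\|^2<\infty$.

A *learner* is any measurable, possibly randomized, map $A:(s,Z)\mapsto w\in\mathbb R^d$. Its excess transfer risk is

$$\Delta_\rho(A)=\mathbb E_{(\mu,s)\sim\rho}\,\mathbb E_{Z\sim\mu^n}\big[\mathcal R_\mu(A(s,Z))-\mathcal R_\mu(w_\mu)\big].$$

Past tasks are independent of the new one, so they count as internal randomness. A lower bound for all learners therefore covers all meta-algorithms, with any number of training tasks. A *conditioning function* is a measurable family of regularizers $\psi=(\psi_s)$, and $\Delta_\rho(\psi)$ refers to the learner $A(\psi_s,Z)$.

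**Maximal Correlation.** For laws $\pi,\nu$ on $\mathbb R^d$ with finite second moments, let

$$\mathcal F(\pi,\nu)=\max\{\mathbb E\langle w,\xi\rangle:\ w\sim\pi,\ \xi\sim\nu\},$$

where the maximum is over couplings. Let $\mathsf d_p$ be the $p$-Wasserstein distance, $\gamma_C=N(0,C)$ and $\gamma=\gamma_I$. We use four standard facts.

- **(F1)** Every proper lower semicontinuous convex $\psi$ satisfies $\mathcal F(\pi,\nu)\le\int\psi\,d\pi+\int\psi^*d\nu$. Equality holds for some such $\psi$, the Brenier potential, with both integrals finite [22, Ch. 2].
- **(F2)** By gluing couplings, $|\mathcal F(\pi,\nu)-\mathcal F(\pi,\nu')|\le(\int\|w\|^2d\pi)^{1/2}\,\mathsf d_2(\nu,\nu')$. If $\pi$ is supported in $\{\|w\|\le B\}$, the bound $B\,\mathsf d_1(\nu,\nu')$ holds too. The two arguments of $\mathcal F$ play symmetric roles.
- **(F3)** If $\nu$ is centered, then $\mathcal F(\pi,\nu)$ is nonnegative and invariant under translations of $\pi$.
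- **(F4)** If $\pi,\nu$ have second moment matrices $W,C$, then $\mathcal F(\pi,\nu)\le\|W^{1/2}C^{1/2}\|_*$, with equality for centered Gaussian laws [17].

## 3 The Best Conditioning Function

Let $\pi_s$ be the conditional law of $w_\mu$ given $s$. Let $\nu_s$ be the conditional law of

$$\xi=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_ix_i,\tag{3}$$

where the $x_i$ are the inputs in $Z$ and the $\epsilon_i$ are independent uniform signs. The second moment matrices of $\pi_s$ and $\nu_s$ are $W(s)$ and $C(s)$.

**Theorem 1 (Transport Bound).** *Under Asm. 1, every conditioning function satisfies*

$$\Delta_\rho(\psi)\le\frac{2L}{\sqrt n}\,\mathbb E_s\Big[\int\psi_s\,d\pi_s+\int\psi_s^*\,d\nu_s\Big].\tag{4}$$

*The infimum of the right side over conditioning functions is $\frac{2L}{\sqrt n}\mathbb E_s\mathcal F(\pi_s,\nu_s)$.*

*Proof.* Fix $(\mu,s)$. Let $\hat w=A(\psi_s,Z)$ and $\Gamma=\sup_w[\mathcal R_\mu(w)-\mathcal R_Z(w)-\lambda\psi_s(w)]$. Then

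$$\mathcal R_\mu(\hat w)\le\mathcal R_Z(\hat w)+\lambda\psi_s(\hat w)+\Gamma\le\mathcal R_Z(w_\mu)+\lambda\psi_s(w_\mu)+\Gamma.$$

Symmetrization and contraction (Lemma 9 in App. A) give $\mathbb E\Gamma\le\lambda\mathbb E\psi_s^*(\xi)$. Taking expectations proves (4).

By (F1), the bracket in (4) is at least $\mathcal F(\pi_s,\nu_s)$. By Lemma 10, this value is its infimum over a fixed countable family of regularizers. For each $s$, choose the first member of the family that comes within $\delta$ of the infimum. This choice is measurable, and $\delta>0$ is arbitrary. ∎

**Remark 1 (Linear Representations).** Take $\lambda\psi_s(w)=\frac12\langle w,\tau(s)^\dagger w\rangle$ on the range of $\tau(s)$, and $+\infty$ elsewhere. If this range contains that of $W(s)$, then the right side of (4) is

$$\tfrac12\mathbb E_s\operatorname{Tr}\big(\tau(s)^\dagger W(s)\big)+\tfrac{2L^2}{n}\mathbb E_s\operatorname{Tr}\big(\tau(s)C(s)\big),$$

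which is exactly [6, Thm. 1]. Thus (1) is the transport dual restricted to quadratic potentials. By (F4), the transport bound is never larger.

## 4 The Minimax Transfer Risk

We now fix the laws of the side information, the targets and the inputs, and leave the labels free.

**Assumption 2.** The loss is $\ell(u,y)=|u-y|$. We are given a law of $s$ and measurable families of laws $\pi_s,\eta_s$ on $\mathbb R^d$, with $\mathbb E_s\int\|w\|^2d\pi_s<\infty$. Each $\eta_s$ is supported in $\{\|x\|\le R\}$, and its symmetrization gives positive mass to every nonempty open cone.

The uniform law on a centered sphere qualifies, as does any bounded law with a positive density near the origin. The assumption makes $C(s)=\int xx^\top d\eta_s$ invertible.

Let $\mathfrak E$ be the class of environments with the given law of $s$ such that, conditionally on $s$, every task has input law $\eta_s$ and a unique risk minimizer, and this minimizer has law $\pi_s$.

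**Theorem 2 (The Minimax Risk Is a Transport Cost).** *Let Asm. 2 hold and set $\bar{\mathcal F}=\mathbb E_s\mathcal F(\pi_s,\gamma_{C(s)})$.*

*(i) There are conditioning functions $\psi^{(n)}$ such that*
$$\limsup_{n\to\infty}\ \sqrt n\,\sup_{\rho\in\mathfrak E}\Delta_\rho(\psi^{(n)})\le2\bar{\mathcal F}.$$

*(ii) There are environments $\rho_n\in\mathfrak E$ such that every sequence of learners satisfies*
$$\liminf_{n\to\infty}\ \sqrt n\,\Delta_{\rho_n}(A_n)\ge\frac{\bar{\mathcal F}}{32}.$$

The laws $\pi_s$ may be discrete, singular or multimodal, and the environments $\rho_n$ reproduce them exactly. Part (i) follows from Thm. 1 and the central limit theorem. Part (ii) rests on the next two propositions. The proof is completed in App. B.

**A Gaussian Game.** Let $V\subset\mathbb R^d$ be finite and let $G\sim\gamma$. For nonempty $U\subseteq V$, write $h_U(b)=\max_{v\in U}\langle b,v\rangle$. An *instance* is a pair $(U,b)$ for which this maximum is attained at a single point $v(U,b)$, the *winner*.

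A player sees $U$ and $b+G$. A *strategy* $a$ is a family of measurable maps $a_U:\mathbb R^d\to\operatorname{conv}U$, and its regret is

$$\operatorname{reg}_a(U,b)=h_U(b)-\mathbb E\langle b,a_U(b+G)\rangle\ge0 .$$

The key fact is that any regret guarantee that depends only on the winner yields a dual transport potential.

**Proposition 3 (Regret Guarantees Are Potentials).** *Let $\phi:V\to(0,\infty)$. Suppose that some strategy satisfies $\operatorname{reg}_a(U,b)\le\phi(v(U,b))$ on every instance. Then*

$$\mathbb E\max_{v\in V}\big[\langle G,v\rangle-31\,\phi(v)\big]\le0 .$$

*In particular, $\mathcal F(\pi,\gamma)\le31\int\phi\,d\pi$ for every law $\pi$ on $V$.*

*Proof.* Let $v_0$ minimize $\phi$. Set $t_k=2^k\phi(v_0)$ and $U_k=\{v\in V:\phi(v)\le t_k\}$.

*Step 1: the width of $U_k$.* Draw $b\sim\gamma$ independently of $G$. Almost surely $(U_k,b)$ is an instance. The posterior mean $\mathbb E[b\mid b+G]=(b+G)/2$ has the law of $G/\sqrt2$. Hence $\mathbb E\langle b,a_{U_k}(b+G)\rangle\le\mathbb Eh_{U_k}(G)/\sqrt2$. The average regret is at most $t_k$, so

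$$\mathbb Eh_{U_k}(G)\le(2+\sqrt2)\,t_k\le\tfrac72t_k.\tag{5}$$

*Step 2: the radius of $U_k$.* Let $k\ge1$ and $v\in U_k\setminus\{v_0\}$. Write $v-v_0=re$ with $r>0$ and $\|e\|=1$, and set $\alpha=\frac12\sqrt{k\ln2}$. On $U=\{v_0,v\}$ the strategy has the form $v_0+p(\cdot)(v-v_0)$ with $0\le p\le1$. Let $p_\pm=\mathbb Ep(G\pm\alpha e)$. The instances $b=-\alpha e$ and $b=\alpha e$ give

$$\alpha r\,p_-\le t_0,\qquad\alpha r\,(1-p_+)\le t_k.$$

A change of measure and the Cauchy–Schwarz inequality give $p_+^2\le e^{4\alpha^2}p_-=2^kp_-$. Therefore $\alpha r(1-p_++p_+^2)\le2t_k$. Since $1-p+p^2\ge3/4$ for all real $p$,

$$\max_{v\in U_k}\|v-v_0\|\le r_k:=\frac{16\,t_k}{3\sqrt{k\ln2}}.\tag{6}$$

*Step 3: summing over levels.* By (6), $X_k=\max_{v\in U_k}\langle G,v-v_0\rangle$ is an $r_k$-Lipschitz function of $G$. Let $u_k=\frac{32}3t_k$ and $S=\sum_{k\ge1}(X_k-\mathbb EX_k-u_k)_+$. Gaussian concentration yields

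$$\mathbb ES\le\sum_{k\ge1}\int_{u_k}^\infty e^{-z^2/(2r_k^2)}dz\le\sum_{k\ge1}\frac{r_k^2}{u_k}e^{-u_k^2/(2r_k^2)}=\sum_{k\ge1}\frac{8\,t_k\,4^{-k}}{3k\ln2}=\frac83t_0 .$$

Given $v\in V$, take the smallest $k\ge1$ with $v\in U_k$. Then $t_k\le2\phi(v)$, and by (5),

$$\langle G,v-v_0\rangle\le\big(\tfrac72+\tfrac{32}3\big)t_k+S\le\tfrac{85}3\phi(v)+S\le31\phi(v)+S-\tfrac83t_0 .$$

Subtract $31\phi(v)$, maximize over $v$ and take expectations, using $\mathbb E\langle G,v_0\rangle=0$. ∎

Step 2 is a constrained risk inequality in the manner of Brown and Low [2]. The factor $\sqrt k$ is the familiar price of adapting to an unknown distance to the optimum [3, 14]. Step 3 is a peeling argument, used for upper bounds in [8]. No logarithm is lost here because the price of adaptation is exactly what makes the peeling series converge.

**Tasks That Simulate the Game.** A learner may output any vector, and the target must minimize the risk over all of $\mathbb R^d$. The constraint $\operatorname{conv}U$ must therefore be enforced by the labels. Let $\eta$ be an input law as in Asm. 2, with $\int xx^\top d\eta=I$. For an instance $(U,b)$ and $\sqrt n\ge2R\|b\|$, define the task $\mu_n(U,b)$ by drawing $x\sim\eta$ and setting

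$$y=\begin{cases}\max_{v\in U}\langle v,x\rangle&\text{with probability }\frac12\big(1+\langle b,x\rangle/\sqrt n\big),\\[2pt] \min_{v\in U}\langle v,x\rangle&\text{otherwise.}\end{cases}\tag{7}$$

Making the absolute loss linear by extreme labels is a classical device. Placing the labels exactly at the two extremes also makes the risk grow outside $\operatorname{conv}U$.

Let $\Lambda_b(g)=e^{\langle b,g\rangle-\|b\|^2/2}$. For a finitely supported law $\beta$ of $b$, a change of measure shows that the smallest average regret on $U$ is

$$\operatorname{Reg}(U,\beta)=\sum_b\beta_b\,h_U(b)-\mathbb E\,h_U\Big(\sum_b\beta_b\,\Lambda_b(G)\,b\Big).\tag{8}$$

**Proposition 4 (Simulation).** *(i) For every instance and all large $n$, the winner $v(U,b)$ is the unique minimizer of the risk of $\mu_n(U,b)$ over $\mathbb R^d$.*

*(ii) Let $\beta$ be finitely supported on vectors $b$ for which $(U,b)$ is an instance. Draw $b\sim\beta$, and let $\mu=\mu_n(U,b)$ and $Z\sim\mu^n$. Every sequence of learners satisfies*
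$$\liminf_{n\to\infty}\sqrt n\,\mathbb E\big[\mathcal R_\mu(A_n(Z))-\mathcal R_\mu(w_\mu)\big]\ge\operatorname{Reg}(U,\beta).$$

Because Thm. 2 holds for every law of the targets, it also gives a statement that involves no law at all.

**Corollary 5 (Convex Regularization Is Universal).** *Consider the absolute loss, an input law $\eta$ as in Asm. 2, and no side information. For any sequence of learners $A_n$, let*

$$\phi(v)=\limsup_{n\to\infty}\sqrt n\,\sup_\mu\mathbb E\big[\mathcal R_\mu(A_n(Z))-\mathcal R_\mu(v)\big],$$

*where the supremum is over tasks with input law $\eta$ and unique minimizer $v$. For every $B>0$, there are regularizers $\psi_n$ and numbers $\delta_n\to0$ such that every task with input law $\eta$ and $\|w_\mu\|\le B$ satisfies*

$$\sqrt n\,\mathbb E\big[\mathcal R_\mu(A(\psi_n,Z))-\mathcal R_\mu(w_\mu)\big]\le64\,\phi(w_\mu)+\delta_n .$$

**Remark 2 (Scope).** The constants in Thm. 2 are universal, but the sample size at which the lower bound takes effect depends on the given laws. Some dependence is unavoidable. For $\pi=\gamma$ and $C=I$, the zero predictor has excess risk at most $\sqrt d$, while $\bar{\mathcal F}/\sqrt n=d/\sqrt n$. The theorem also concerns the worst labels compatible with the given laws. Particular noise models can allow faster rates.

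## 5 The Advantage of Linear Representations and of Conditioning

By Thm. 2, minimax risks can be compared by comparing values of $\mathcal F$. The proofs for this section are in App. C.

**Linear Representations Vs. All Learners.** By (F4), the oracle (1) is asymptotically minimax up to a constant for centered Gaussian targets. The solution of the slicing problem [15] extends this much further.

**Proposition 6 (Log-Concave Targets).** *There is a universal $c>0$ such that, for every centered log-concave law $\pi$ with covariance $W$ and every positive definite $C$,*

$$c\,\|W^{1/2}C^{1/2}\|_*\le\mathcal F(\pi,\gamma_C)\le\|W^{1/2}C^{1/2}\|_* .$$

So if each $\pi_s$ is centered and log-concave, no learner improves on the bound (1) by more than a universal factor, in the sense of Thm. 2.

**Conditional Vs. Unconditional Meta-Learning.** Suppose that the input law does not depend on $s$. Without side information, Thm. 2 applies with the mixture $\pi=\mathbb E_s\pi_s$. Let $I(w_\mu;s)$ denote mutual information, and let $\Sigma$ be the covariance of $\pi$.

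**Proposition 7 (Value of Side Information).**

$$0\le\mathcal F(\pi,\gamma_C)-\mathbb E_s\mathcal F(\pi_s,\gamma_C)\le\sqrt{2\,I(w_\mu;s)\operatorname{Tr}(\Sigma C)} .$$

**Example 1 (Clusters).** Let $d=mq$, and let the inputs be uniform on the sphere of radius $\sqrt d$, so that $C=I$. Let $s$ be uniform on $\{1,\dots,m\}$, and let $\pi_s$ be uniform on the unit sphere of the $s$-th block of $q$ coordinates. The trace norm in (1) equals $\sqrt q$ with side information and $\sqrt{mq}$ without it. This is the $\sqrt m$ advantage described in [6].

Let $G^{(j)}$ be the $j$-th block of $G\sim\gamma$. Then

$$\mathcal F(\pi_s,\gamma)=\mathbb E\|G^{(s)}\|\asymp\sqrt q,\qquad\mathcal F(\pi,\gamma)=\mathbb E\max_j\|G^{(j)}\|\asymp\sqrt{q+\ln m}.$$

Indeed, in each case the maximizer of $\langle G,\cdot\rangle$ over the support has the required law, by symmetry. The ratio of the two minimax risks is therefore of order $\sqrt{1+(\ln m)/q}$. The rest of the factor $\sqrt m$ comes from restricting (4) to quadratic regularizers.

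## 6 A Transport Meta-Learning Algorithm

The transport bound can be approached from data, without computing a potential. We omit side information and write $\pi,\nu$ for the two laws. When $s$ is discrete, the method can be run on the tasks that share the new task's value of $s$.

**Algorithm 1.** The inputs are a radius $B$, past datasets $Z_1,\dots,Z_{T-1}$ and the new dataset $Z_T$.

1. For each $t$, draw random signs and form $\xi_t$ from $Z_t$ as in (3).
2. Compute the minimizer of least Euclidean norm of the convex problem
$$\min_{\|w_1\|,\dots,\|w_T\|\le B}\ \frac1T\sum_{t=1}^T\mathcal R_{Z_t}(w_t)+\frac\lambda T\max_{p}\sum_{t=1}^T\langle w_t,\xi_{p(t)}\rangle,$$
where $p$ ranges over the permutations of $\{1,\dots,T\}$.
3. Return its last component $\hat w_T$.

The penalty is the value of an assignment problem, so it can be evaluated in polynomial time. It is a vector analogue of the sorted $\ell_1$ penalty of [1], with weights given by simulated noise.

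**Theorem 8 (Excess Risk of Alg. 1).** *Let Asm. 1 hold, with i.i.d. tasks and $\|w_\mu\|\le B$ almost surely. Let $\hat\nu$ be the empirical law of $\xi_1,\dots,\xi_T$. Then*

$$\Delta_\rho(\text{Alg. 1})\le\frac{2L}{\sqrt n}\Big(\mathcal F(\pi,\nu)+3B\,\mathbb E\,\mathsf d_1(\hat\nu,\nu)\Big).$$

*For $d\ge3$, $\mathbb E\,\mathsf d_1(\hat\nu,\nu)\le c_dR\,T^{-1/d}$, where $c_d$ depends only on $d$.*

The proof is in App. D. Both terms carry the factor $n^{-1/2}$, so the number of tasks needed to reach the minimax rate does not grow with $n$. In [6, Thm. 5], with a fixed initialization, the term that vanishes with $T$ has order $\sqrt{n/T}$, because the oracle (1) grows like $\sqrt n$. On the other hand, our rate in $T$ is much slower, and our bound requires a number of tasks exponential in $d$.

## 7 Conclusion

The oracle for linear representations is the Gaussian case of a general rule. The best regularizer is a transport potential between the targets and the sampling noise, and for the absolute loss the transport value gives the asymptotic minimax risk up to universal constants.

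Two questions remain. One is to characterize the minimax risk at a fixed sample size. The other is to find classes of potentials, richer than quadratics, that can be learned from polynomially many tasks.

# Appendix

App. A proves the two lemmas used for Thm. 1. Apps. B, C and D contain the proofs for Secs. 4, 5 and 6, respectively.

## A Lemmas for the Transport Bound

The first lemma is standard; see [16] for contraction with an offset.

**Lemma 9.** *Let $(x_i,y_i)_{i\le M}$ be independent, with bounded $x_i$. Let $\ell_i(w)=\ell(\langle w,x_i\rangle,y_i)$ be integrable, with $\ell$ $L$-Lipschitz in its first argument. For every proper function $\Omega$,*

$$\mathbb E\sup_w\Big[\frac1M\sum_i\big(\mathbb E\ell_i(w)-\ell_i(w)\big)-\Omega(w)\Big]\le\mathbb E\sup_w\Big[\frac{2L}M\sum_i\epsilon_i\langle w,x_i\rangle-\Omega(w)\Big].$$

*Proof.* Let $\ell_i'$ be independent copies of the $\ell_i$. By Jensen's inequality and symmetry, the left side is at most $\mathbb E\sup_w[\frac1M\sum_i\epsilon_i(\ell_i'-\ell_i)-\Omega]$. Assigning $\Omega/2$ to each of the two sums bounds this by $\mathbb E\sup_w[\frac2M\sum_i\epsilon_i\ell_i-\Omega]$. For any function $\Theta$,

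$$\begin{aligned}\mathbb E_{\epsilon_i}\sup_w[\epsilon_i\ell_i(w)+\Theta(w)]&=\tfrac12\sup_{w,w'}\big[\ell_i(w)-\ell_i(w')+\Theta(w)+\Theta(w')\big]\\&\le\tfrac12\sup_{w,w'}\big[L|\langle w-w',x_i\rangle|+\Theta(w)+\Theta(w')\big].\end{aligned}$$

The absolute value can be dropped by symmetry in $(w,w')$. This leaves $\mathbb E_{\epsilon_i}\sup_w[L\epsilon_i\langle w,x_i\rangle+\Theta(w)]$. Apply this replacement to each $i$ in turn. ∎

**Lemma 10.** *Let $\Psi_0$ be the countable family of regularizers $\max_{j\le J}(\langle a_j,\cdot\rangle+c_j)+\delta\|\cdot\|^2$, with rational $a_j,c_j$ and rational $\delta>0$. For all $\pi,\nu$ with finite second moments,*

$$\inf_{\psi\in\Psi_0}\int\psi\,d\pi+\int\psi^*d\nu=\mathcal F(\pi,\nu).$$

*Proof.* By (F1) it suffices to prove "$\le$". Write the Brenier potential $\psi$ as an increasing limit of finite maxima $p_k$ of affine functions, and set $\psi_k=p_k+\delta\|\cdot\|^2$.

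For fixed $g$, the continuous functions $\langle g,\cdot\rangle-\psi_k$ decrease in $k$ and have compact superlevel sets. Their maxima $\psi_k^*(g)$ therefore decrease to the supremum of the limit, which is at most $\psi^*(g)$. Since $\psi_1^*$ grows at most quadratically, monotone convergence gives

$$\limsup_k\Big(\int\psi_k\,d\pi+\int\psi_k^*\,d\nu\Big)\le\mathcal F(\pi,\nu)+\delta\int\|w\|^2d\pi.$$

For fixed $k$ and $\delta$, both integrals on the left are continuous in the coefficients of $p_k$, by dominated convergence. So these coefficients can be taken rational. Let $\delta\to0$. ∎

## B Proofs of the Statements in Sec. 4

### B.1 Proof of Prop. 4

Let $\sigma=1$ in the first case of (7) and $\sigma=-1$ in the second, and set $z=\sigma x$. Then $\sigma y=h_U(z)$, so the loss of $w$ is

$$|\langle w,z\rangle-h_U(z)|=h_U(z)-\langle w,z\rangle+2\big(\langle w,z\rangle-h_U(z)\big)_+ .$$

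The vector $z$ has density $1+\langle b,z\rangle/\sqrt n\ge\frac12$ with respect to the symmetrization $\bar\eta$ of $\eta$. In particular $\mathbb Ez=b/\sqrt n$. The positive part vanishes at $v=v(U,b)$. Hence, for $\mu=\mu_n(U,b)$ and all $w$,

$$\sqrt n\big(\mathcal R_\mu(w)-\mathcal R_\mu(v)\big)\ge\langle b,v-w\rangle+\sqrt n\,D(w),\qquad D(w)=\int\big(\langle w,z\rangle-h_U(z)\big)_+d\bar\eta(z).\tag{9}$$

*(i)* The cone $\mathcal N=\{z:h_U(z)=\langle v,z\rangle\}$ contains $b$ in its interior, since $v$ is the unique maximizer over a finite set. Let $g(u)=\int_{\mathcal N}\langle u,z\rangle_+\,d\bar\eta(z)$. Then $D(v+tu)\ge t\,g(u)$ for $t>0$.

Let $u$ be a unit vector with $\langle b,u\rangle\ge0$. The open cone $\operatorname{int}\mathcal N\cap\{z:\langle u,z\rangle>0\}$ contains $b+\delta u$ for small $\delta>0$. So $g(u)>0$ by Asm. 2. By compactness, the minimum $\kappa$ of $g$ over such $u$ is positive. Suppose that

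$$\sqrt n>\|b\|\max\{2R,1/\kappa\}.\tag{10}$$

At $w=v+tu$, the right side of (9) is at least $t(\sqrt n\,g(u)-\langle b,u\rangle)$. This is positive for every $t>0$ and every unit vector $u$, whatever the sign of $\langle b,u\rangle$.

*(ii)* Let $K=\operatorname{conv}U$, and let $P$ be the projection onto $K$. The function $D$ is convex, continuous and zero on $K$. If $w\notin K$, the open cone $\{z:\langle w,z\rangle>h_U(z)\}$ is nonempty by separation, so $D(w)>0$.

Fix $\delta>0$, and let $\kappa_\delta>0$ be the minimum of $D$ over the points at distance $\delta$ from $K$. By convexity along the segment from $Pw$ to $w$, we have $D(w)\ge\kappa_\delta\|w-Pw\|/\delta$ whenever $\|w-Pw\|\ge\delta$. Thus, for large $n$, (9) gives

$$\sqrt n\big(\mathcal R_\mu(w)-\mathcal R_\mu(v)\big)\ge h_U(b)-\langle b,Pw\rangle-\delta\|b\|\tag{11}$$

for all $w$ and all $b$ in the support of $\beta$.

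The dataset is a function of $(x_i,\sigma_i)_{i\le n}$ that does not depend on $b$. Let $\mathbb E_0$ refer to uniform signs $\sigma_i$ independent of the inputs. The likelihood ratio under $b$ is $\Lambda_{n,b}=\prod_i(1+\langle b,z_i\rangle/\sqrt n)$. Therefore

$$\mathbb E\langle b,PA_n(Z)\rangle=\mathbb E_0\Big\langle\sum_b\beta_b\Lambda_{n,b}\,b,\ PA_n(Z)\Big\rangle\le\mathbb E_0\,h_U\Big(\sum_b\beta_b\Lambda_{n,b}\,b\Big).\tag{12}$$

Since the $z_i$ are bounded,

$$\ln\Lambda_{n,b}=\Big\langle b,\frac1{\sqrt n}\sum_iz_i\Big\rangle-\frac1{2n}\sum_i\langle b,z_i\rangle^2+O(n^{-1/2}).$$

Under $\mathbb E_0$, the finite family $(\Lambda_{n,b})_b$ thus converges jointly in law to $(\Lambda_b(G))_b$. It is uniformly integrable, because $\mathbb E_0\Lambda_{n,b}^2=(1+\|b\|^2/n)^n\le e^{\|b\|^2}$. So the right side of (12) converges to the expectation in (8). Combine this with (11) and let $\delta\to0$. ∎

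### B.2 A Hard Distribution of Instances

**Lemma 11.** *Let $\pi$ have finite support $V$, and let $\delta>0$. There is a finitely supported law $Q$ on instances with $b\in\mathbb Q^d$, under which the winner has law $\pi$, such that*

$$\min_a\mathbb E_Q\operatorname{reg}_a(U,b)>\mathcal F(\pi,\gamma)/31-\delta.$$

*Proof.* The admissible laws $Q$ form a convex set. It is nonempty, since $(\{v\},0)$ is an instance with winner $v$. The strategies form a closed, bounded, convex subset of a finite product of spaces $L^2(\gamma;\mathbb R^d)$, and this set is weakly compact. The regret

$$\operatorname{reg}_a(U,b)=h_U(b)-\mathbb E\big[\langle b,a_U(G)\rangle\Lambda_b(G)\big]$$

is affine and weakly continuous in $a$, and it is continuous in $b$.

The minimax theorem [4] applies to a payoff that is affine in both arguments and continuous in one argument that ranges over a compact convex set. It gives

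$$\sup_Q\min_a\mathbb E_Q\operatorname{reg}_a=\min_a\sup_Q\mathbb E_Q\operatorname{reg}_a=\min_a\int\phi_a\,d\pi,$$

where $\phi_a(v)$ is the supremum of the regret over instances with rational $b$ and winner $v$. For fixed $U$, the vectors $b$ with winner $v$ form an open set. So $\phi_a(v)$ bounds the regret on all instances with winner $v$.

If $\phi_a$ is finite, Prop. 3 applies to $\phi_a+\delta'$ for every $\delta'>0$, and gives $\int\phi_a\,d\pi\ge\mathcal F(\pi,\gamma)/31$. Otherwise this inequality is trivial. ∎

### B.3 Proof of Thm. 2

*(i)* The laws $\pi_s$ and $\nu_s$ are the same for all $\rho\in\mathfrak E$. By Thm. 1, a single conditioning function satisfies $\sqrt n\,\Delta_\rho(\psi^{(n)})\le2\mathbb E_s\mathcal F(\pi_s,\nu_s)+1/n$ throughout $\mathfrak E$. As $n\to\infty$, $\nu_s$ converges weakly to $\gamma_{C(s)}$ and has the same second moments. Hence $\mathsf d_2(\nu_s,\gamma_{C(s)})\to0$. This distance is at most $2R$, so (F2) and dominated convergence give the claim.

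*(ii)* For each $s$, change coordinates by $x\mapsto C(s)^{-1/2}x$ and $w\mapsto C(s)^{1/2}w$. This preserves risks, the value $\bar{\mathcal F}$ and the condition on cones. We may thus take $C(s)=I$, with a bound on the inputs that depends on $s$. We will apply Lemma 11 to an empirical version of $\pi_s$. Fix $N\in\mathbb N$ and $\delta>0$.

*A measurable choice of instances.* A *pattern* is a finitely supported law $q$, with rational masses, of a triple $(j,J,b)$, where $j\in J\subseteq\{1,\dots,N\}$, $b\in\mathbb Q^d$, and $j$ is uniform. There are countably many patterns.

For $\mathbf v=(v_1,\dots,v_N)$, let $\hat\pi_{\mathbf v}$ be its empirical law and let $U_J=\{v_i:i\in J\}$. Call $q$ *good* for $\mathbf v$ if $(U_J,b)$ is an instance with winner $v_j$ throughout the support of $q$, and

$$\sum_Jq(J)\operatorname{Reg}(U_J,\beta^J)>\mathcal F(\hat\pi_{\mathbf v},\gamma)/31-\delta,\tag{13}$$

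where $\beta^J$ is the law of $b$ given $J$.

Every $\mathbf v$ has a good pattern. To see this, take $Q$ from Lemma 11 for $\hat\pi_{\mathbf v}$. Perturb its masses to rational ones, keeping the law of the winner and the strict inequality. Then let $J=\{i:v_i\in U\}$, and let $j$ be uniform among the indices of the winner.

Both sides of (13) are continuous in $\mathbf v$, so being good is a Borel condition. The first good pattern $q_{\mathbf v}$ in a fixed enumeration is therefore a measurable function of $\mathbf v$.

*The environments.* Draw $s$, then $\mathbf v\sim\pi_s^N$, then $(j,J,b)\sim q_{\mathbf v}$. If (10) holds, which is a measurable condition, let the task be $\mu_n(U_J,b)$ with input law $\eta_s$. Otherwise let it be the noiseless task $x\sim\eta_s$, $y=\langle v_j,x\rangle$.

In both cases $v_j$ is the unique risk minimizer. Since $j$ is uniform given $(s,\mathbf v)$, the law of $v_j$ given $s$ is exactly $\pi_s$. This defines $\rho_n\in\mathfrak E$.

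*The bound.* Condition on $(s,\mathbf v,J)$. Then $b$ has the finitely supported law $\beta^J$, and for large $n$ the noiseless task is never used. Prop. 4(ii), Fatou's lemma and (13) give

$$\liminf_n\sqrt n\,\Delta_{\rho_n}(A_n)\ge\mathbb E\mathcal F(\hat\pi_{\mathbf v},\gamma)/31-\delta .$$

As $N\to\infty$, $\mathsf d_2(\hat\pi_{\mathbf v},\pi_s)\to0$ almost surely. By (F2), (F3) and Fatou's lemma, $\liminf_N\mathbb E\mathcal F(\hat\pi_{\mathbf v},\gamma)\ge\bar{\mathcal F}$. If $\bar{\mathcal F}>0$, a large $N$ and a small $\delta$ give the bound $\bar{\mathcal F}/32$. If $\bar{\mathcal F}=0$, the claim is trivial. ∎

### B.4 Proof of Cor. 5

Let $C=\int xx^\top d\eta$ and $G_C\sim\gamma_C$. By Thm. 2(ii), $\mathcal F(\pi,\gamma_C)\le32\int\phi\,d\pi$ for every finitely supported $\pi$. We may assume that $E=\{v:\|v\|\le B,\ \phi(v)<\infty\}$ is nonempty.

We dualize as in [21]. For a finite nonempty $V\subseteq E$, let $\pi$ be the law of a maximizer of $\langle G_C,v\rangle-32\phi(v)$ over $V$. Then

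$$\mathbb E\max_{v\in V}\big[\langle G_C,v\rangle-32\phi(v)\big]\le\mathcal F(\pi,\gamma_C)-32\int\phi\,d\pi\le0 .$$

The function $f(g)=\sup_{v\in E}[\langle g,v\rangle-32\phi(v)]$ is finite, convex and $B$-Lipschitz. The graph of $\phi$ over $E$ is separable, so $f$ is an increasing limit of maxima over finite sets. Hence $\mathbb Ef(G_C)\le0$.

Set $\psi_n=f^*+\|\cdot\|^2/n$. Then $\psi_n\le32\phi+B^2/n$ on $E$, and $\psi_n^*\le f$. Let $\nu_n$ be the law of (3). Applying (4) to a single task gives the claim, with $\delta_n=2B^2/n+2B\,\mathsf d_1(\nu_n,\gamma_C)\to0$. ∎

## C Proofs of the Statements in Sec. 5

In both proofs we replace $w$ by $C^{1/2}w$, which reduces to the case $C=I$.

### C.1 Proof of Prop. 6

The upper bound is (F4). For the lower bound we use the slicing theorem [15] in its standard form for densities: there is a universal $c_0$ such that every log-concave density on $\mathbb R^k$ with identity covariance is bounded by $c_0^k$. Its differential entropy $\mathsf H$ is thus at least $-k\ln c_0$.

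Rotate and discard the coordinates that vanish, so that $W=\operatorname{diag}(\varsigma_1^2,\dots,\varsigma_d^2)$ with $\varsigma_1\ge\dots\ge\varsigma_d>0$.

Let $p$ be a log-concave density on $\mathbb R$, and let $\varphi$ be the standard normal density. The increasing map $T$ that sends $\varphi$ to $p$ is continuously differentiable, with $T'=\varphi/p(T)$. For $g\sim\varphi$, integration by parts and Jensen's inequality give

$$\mathbb E[gT(g)]=\mathbb ET'(g)\ge\exp\mathbb E\ln T'(g)=e^{\mathsf H(p)}/\sqrt{2\pi e}.$$

Couple $G\sim\gamma$ and $w\sim\pi$ one coordinate at a time, as in [19]. That is, obtain $w_i$ from $G_i$ by the increasing map onto the law of $w_i$ given $w_1,\dots,w_{i-1}$. These conditional laws are log-concave. By Jensen's inequality again,

$$\mathbb E[G_iw_i]\ge\frac{\varsigma_ia_i}{\sqrt{2\pi e}},\qquad a_i=\varsigma_i^{-1}e^{\mathsf H(w_i\mid w_1,\dots,w_{i-1})}.$$

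The vector $(w_i/\varsigma_i)_{i\le k}$ is log-concave with identity covariance. The chain rule and the slicing theorem give $a_1\cdots a_k\ge c_0^{-k}$. By the inequality of arithmetic and geometric means, $a_1+\dots+a_k\ge k/c_0$ for every $k$. With $\varsigma_{d+1}=0$, we conclude that

$$\sum_i\varsigma_ia_i=\sum_k(\varsigma_k-\varsigma_{k+1})\sum_{i\le k}a_i\ge\frac1{c_0}\sum_i\varsigma_i=\frac{\|W^{1/2}\|_*}{c_0}.\qquad∎$$

### C.2 Proof of Prop. 7

For the left inequality, apply (F1) to each $\pi_s$ with the Brenier potential of $(\pi,\gamma)$, and average over $s$.

For the right inequality, center $w$, which is allowed by (F3). Take an optimal coupling $(w,G)$ of $\pi$ and $\gamma$. Draw $s$ from its conditional law given $w$, conditionally independently of $G$. Let $\gamma^s$ be the law of $G$ given $s$. By (F2) and the Cauchy–Schwarz inequality,

$$\mathcal F(\pi,\gamma)\le\mathbb E_s\mathcal F(\pi_s,\gamma^s)\le\mathbb E_s\mathcal F(\pi_s,\gamma)+\big(\operatorname{Tr}\Sigma\cdot\mathbb E_s\mathsf d_2(\gamma^s,\gamma)^2\big)^{1/2}.$$

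Talagrand's inequality [19] states that $\mathsf d_2(\gamma^s,\gamma)^2\le2\,\mathrm{KL}(\gamma^s\|\gamma)$. The average of the right side is $2I(G;s)$, which is at most $2I(w;s)$ by data processing. ∎

## D Proof of Thm. 8

For $\mathbf w=(w_1,\dots,w_T)$ with all $\|w_t\|\le B$, set

$$\mathcal R(\mathbf w)=\frac1T\sum_t\mathcal R_{\mu_t}(w_t),\qquad\hat{\mathcal R}(\mathbf w)=\frac1T\sum_t\mathcal R_{Z_t}(w_t),$$

and let $\Omega(\mathbf w)=\mathcal F(\hat\pi_{\mathbf w},\nu)$ and $\hat\Omega(\mathbf w)=\mathcal F(\hat\pi_{\mathbf w},\hat\nu)$. By Birkhoff's theorem, the penalty in Alg. 1 equals $\lambda\hat\Omega$. By (F2), $|\Omega-\hat\Omega|\le\delta:=B\,\mathsf d_1(\hat\nu,\nu)$.

Let $\Gamma=\sup_{\mathbf w}[\mathcal R-\hat{\mathcal R}-\lambda\Omega]$ and $\mathbf w^*=(w_{\mu_t})_{t\le T}$. The optimality of $\hat{\mathbf w}$ gives

$$\mathcal R(\hat{\mathbf w})\le\hat{\mathcal R}(\mathbf w^*)+\lambda\Omega(\mathbf w^*)+2\lambda\delta+\Gamma .$$

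Condition on the tasks and apply Lemma 9 to all $nT$ points, placing the inputs of task $t$ in the $t$-th block of $\mathbb R^{dT}$. This gives

$$\mathbb E\Gamma\le\lambda\,\mathbb E\sup_{\mathbf w}\Big[\frac1T\sum_t\langle w_t,\xi_t\rangle-\Omega(\mathbf w)\Big]\le\lambda\,\mathbb E\sup_{\mathbf w}\big[\hat\Omega-\Omega\big]\le\lambda\mathbb E\delta .$$

Using the Brenier potential of $(\pi,\nu)$ in (F1) gives $\mathbb E\Omega(\mathbf w^*)\le\mathcal F(\pi,\nu)$. Therefore

$$\mathbb E\big[\mathcal R(\hat{\mathbf w})-\mathcal R(\mathbf w^*)\big]\le\lambda\big(\mathcal F(\pi,\nu)+3\mathbb E\delta\big).$$

The triples $(\mu_t,Z_t,\xi_t)$ are i.i.d., and permuting them permutes the minimizer of least norm in the same way. The left side therefore equals the expected excess risk on task $T$.

Finally, $\int\|\xi\|^2d\nu\le R^2$. For $d\ge3$, [7, Thm. 1] with $p=1$ and $q=2$ bounds $\mathbb E\,\mathsf d_1(\hat\nu,\nu)$ by a dimensional constant times $R(T^{-1/d}+T^{-1/2})$. ∎
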